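# ABADIE CONSTRAINT QUALIFICATIONS OF HIGHER ORDER AND THREE ORDERINGS OF THE POSITIVE INTEGERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The second-order Abadie constraint qualification of He and Sun has an analogue of every order $k$: at a given solution of $G(x)\in C$, the chain rule for outer tangent sets of order $k$ holds in all directions. We determine the implications among these conditions for $C^\infty$ mappings $G$ in finite dimensions. Order $j$ implies order $k$ for all convex polyhedra $C$ exactly when $k\le j$, for all spectrahedra exactly when $k=\lfloor j/q\rfloor$ for some positive integer $q$, and for all closed convex sets exactly when $k$ divides $j$. In each class, every set of orders compatible with these implications is realized by a polynomial mapping. We also show that every nonpolyhedral closed convex cone, supplemented by three scalar inequalities, admits a system for which order three holds and order two fails.

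**Key words:** *constraint qualifications, higher-order tangent sets, conic programming, floor quotient order*

**Mathematics Subject Classification:** *90C30, 90C22, 49J53*

## 1 Introduction

We determine when an Abadie constraint qualification (CQ) of one order implies that of another. Abadie's condition [1] asks that the tangent cone of the feasible set be obtained by linearizing the constraints. He and Sun [6] imposed the corresponding requirement on the second-order tangent sets of a system $G(x)\in C$ and derived a necessary optimality condition from it. Kawasaki [11] had used a condition of this kind in nonlinear programming. Tangent sets of higher order are a classical tool in optimality theory [2, 8], and the same requirement can be imposed on them.

It is observed in [6] that the second-order condition, taken in all directions, contains the first-order one. Does the third-order condition likewise contain the second-order one, and are the conditions nested in general? The usual sufficient conditions cannot decide this. The second-order chain rule is derived from Robinson's CQ in [4], from a local error bound in [6, 14], and from a directional error bound in [5]; but a local error bound gives all orders at once. We know of no earlier comparison of the orders without such an assumption.

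The answer depends on the geometry of $C$. Working with smooth $G$, we treat closed convex sets, then spectrahedra, and finally polyhedra. The implications are governed respectively by divisibility, by the floor quotient order of Lagarias and Richman [13], and by the usual order of the integers. In each case we describe all sets of orders that can occur. In particular, the conditions are nested in nonlinear programming, but not in second-order cone programming.

## 2 Implications among the Abadie Constraint Qualifications

Let $G:\mathbb R^n\to\mathbb R^m$ be of class $C^\infty$ and let $C\subset\mathbb R^m$ be closed and convex. Consider the system

$$G(x)\in C \tag{2.1}$$

at a point $x_0$ of its solution set $K:=G^{-1}(C)$, and put

$$d(x):=\operatorname{dist}(x,K),\qquad r(x):=\operatorname{dist}(G(x),C).$$

Both functions are locally Lipschitz, and $r\le\gamma d$ near $x_0$ for some $\gamma>0$. We write $\mathbb N:=\{1,2,\dots\}$ and $a^+:=\max\{a,0\}$. Asymptotic symbols refer to $t\downarrow0$, and $a\asymp b$ means that $a=O(b)$ and $b=O(a)$. When an example is given as a list of constraints, $x_0$ is the origin and $C$ is the product of the half-lines and cones involved. Matrices carry the Frobenius norm.

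The *outer tangent set of order $k$* of a set $K$ is

$$T_K^k(x_0,h_1,\dots,h_{k-1}):=\Big\{h_k:\operatorname{dist}\Big(x_0+\sum_{i=1}^k\frac{t_\nu^i}{i!}h_i,K\Big)=o(t_\nu^k)\text{ for some }t_\nu\downarrow0\Big\}.$$

Let $y_i$ be the $i$th derivative of $G(x_0+th_1+\dots+t^kh_k/k!)$ at $t=0$. We say that the *Abadie CQ of order $k$* holds at $x_0$ if

$$T_K^k(x_0,h_1,\dots,h_{k-1})=\{h_k:y_k\in T_C^k(G(x_0),y_1,\dots,y_{k-1})\} \tag{2.2}$$

for all $h_1,\dots,h_{k-1}$. For $k=1$ this is Abadie's condition. For $k=2$ it is equality (2.5) of [6] in every direction. Since all directions are admitted, we allow both sides to be empty, unlike [6]. Let $\mathcal A\subset\mathbb N$ denote the set of orders at which the CQ holds.

An *arc* is a $C^\infty$ curve $x(t)$, defined near $t=0$, with $x(0)=x_0$. The inclusion $\subset$ in (2.2) follows from $r\le\gamma d$. By Taylor's formula, therefore, $k\in\mathcal A$ if and only if every arc satisfies

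$$\liminf_{t\downarrow0}\frac{r(x(t))}{t^k}=0\quad\Longrightarrow\quad\liminf_{t\downarrow0}\frac{d(x(t))}{t^k}=0. \tag{2.3}$$

In particular, a local error bound $d\le\gamma r$ gives $\mathcal A=\mathbb N$, as in [6, Proposition 2.6].

For a smooth function $\phi(t)$, let $\operatorname{ord}\phi$ be the index of its first nonzero Taylor coefficient at $0$, or $\infty$ if there is none. For scalar $\phi$, the sign of that coefficient shows that

$$\phi(t_\nu)^+=o(t_\nu^k)\text{ for some }t_\nu\downarrow0\quad\Longrightarrow\quad\phi(t)^+=O(t^{k+1}). \tag{2.4}$$

We begin with the implications that need no further assumption on $C$.

**Proposition 2.1.** *If $j\in\mathcal A$ and $k$ divides $j$, then $k\in\mathcal A$.*

*Proof.* Write $j=qk$. Implication (2.3) of order $k$ for $x(t)$ is the same statement as implication (2.3) of order $j$ for $x(t^q)$. □

**Theorem 2.2.** *A set $S\subset\mathbb N$ equals $\mathcal A$ for some system (2.1) with $C$ closed and convex if and only if it contains all divisors of its elements. The mapping $G$ can be chosen quadratic.*

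*Proof.* Necessity is Proposition 2.1. The empty set is realized by the scalar inequality $u^2\le0$, for which order one fails.

Let $S$ be nonempty and closed under taking divisors. Then every $k\notin S$ is at least $2$. Choose pairwise disjoint open sectors $\Sigma_k$, $k\notin S$, of the punctured disc $\{s\in\mathbb R^2:0<\|s\|<1/3\}$. Put

$$\eta(s):=\|s\|^k,\qquad \varepsilon(s):=1/|\log\|s\||\qquad(s\in\Sigma_k),$$

and let both functions vanish outside the sectors. For $(u,z)\in\mathbb R^2\times\mathbb R$ define

$$\begin{aligned}
\varphi(s,z)&:=\max\{0,\ z-\eta(s),\ \varepsilon(s)(z-\varepsilon(s)\eta(s))\},\\
\rho(u,z)&:=\sup_{s\in\mathbb R^2}\{\varphi(s,z)-\|u-s\|^2\}.
\end{aligned}$$

Then $0\le\rho(u,z)\le z^+$, and $\rho(u,z)+\|u\|^2$ is convex, being a supremum of convex functions. This is the usual representation of a lower-$C^2$ function; compare [15, Theorem 10.33]. Let $C$ be the epigraph of this convex function and let $G(u,z):=(u,z,\|u\|^2)$. Finite convex functions are locally Lipschitz, so $r$ and $\rho$ are comparable near the origin. Moreover, $K=\{\rho=0\}$.

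*Order $k$ fails if $k\notin S$.* Choose a unit vector $a$ and $\delta\in(0,1/2)$ such that the ball $B_t$ with center $ta$ and radius $\delta t$ lies in $\Sigma_k$ for small $t>0$. Consider the arc $(u,z)=(ta,ct^k)$, where $c:=\min\{\delta^2,2^{-k}\}$.

If $s\notin B_t$, then $\varphi(s,z)\le z\le\|u-s\|^2$. If $s\in B_t$, then $z\le\eta(s)$, so $\varphi(s,z)\le\varepsilon(s)z$. Hence $\rho=o(t^k)$ along the arc. On the other hand, every $(u',z')\in K$ with $u'\in B_t$ satisfies $z'\le\varepsilon(u')\eta(u')=o(t^k)$. Thus $d\ge ct^k/2$ for small $t$, and (2.3) fails.

*Order $j$ holds if $j\in S$.* Let an arc $(u(t),z(t))$ satisfy $\rho=o(t^j)$ along a sequence $t=t_\nu\downarrow0$. All estimates below are taken along this sequence. Put

$$h(u):=\inf_s\{\eta(s)+\|u-s\|^2\}\le\eta(u).$$

Then $z\le h(u)+\rho$. If $\eta(u)=o(t^j)$ along a subsequence, then $d\le z^+=o(t^j)$ there, because $K$ contains the half-space $z\le0$.

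Otherwise $\eta(u)/t^j$ is eventually bounded away from zero. After passing to a subsequence, $u$ lies in one sector $\Sigma_k$ with $k\le j$, and $q:=\operatorname{ord}u$ satisfies $qk\le j$. Since $k\notin S$, it does not divide $j$, and so $qk+1\le j$. Taking $s=u$ in the definition of $\rho$ gives

$$z\le\varepsilon(u)\eta(u)+\rho/\varepsilon(u)=o(t^{qk}).$$

Hence $z^+=O(t^{qk+1})$ by (2.4).

We claim that $(u,z')\in K$ for large $\nu$, where $z':=\min\{z,h(u)\}$. Clearly $z'-\eta(s)\le\|u-s\|^2$ for all $s$. It remains to check that

$$\varepsilon(s)(z'-\varepsilon(s)\eta(s))\le\|u-s\|^2.$$

There are three cases.

- If $s\notin\Sigma_k$, the segment $[u,s]$ meets the boundary of $\Sigma_k$, where $\eta=0$. Hence $z'\le h(u)\le\|u-s\|^2$.
- If $s\in\Sigma_k$ and $\|u-s\|\ge\|u\|/2$, then $z'\le\|u-s\|^2$ because $qk+1>2q$.
- If $s\in\Sigma_k$ and $\|u-s\|<\|u\|/2$, then $\varepsilon(s)\eta(s)\asymp t^{qk}/|\log t|$ uniformly in $s$, and this exceeds $z'$.

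The claim follows, and $d\le z-z'\le\rho=o(t^j)$. □

The set $C$ above is artificial, but any single implication other than those of Proposition 2.1 already fails for the power cones

$$D_\alpha:=\{(b,c,a):b\ge0,\ c\ge0,\ |a|\le b^\alpha c^{1-\alpha}\},\qquad 0<\alpha<1.$$

This and all later examples contain the scalar inequalities

$$u\ge0,\qquad 0\le z\le u^k. \tag{2.5}$$

For $k=2$, these are the constraints of the example in [6].

**Proposition 2.3.** *Suppose that $k$ does not divide $j$, and let $0<\alpha<1/(2j)$. For the system consisting of (2.5) and*

$$0\le y\le u^k,\qquad (u^{k-1},y,z)\in D_\alpha,\qquad (u^{k+2},u^k,y)\in D_\alpha,$$

*we have $j\in\mathcal A$ and $k\notin\mathcal A$.*

*Proof.* On $K$ we have $y\le u^{k+2\alpha}$, and hence $z\le u^{k+\alpha(1-2\alpha)}$. The arc $(u,y,z)=(t,0,t^k)$ therefore has $d\asymp t^k$. Its residual is at most $t^{k+\alpha/(1-\alpha)}$, as one sees by increasing the second coordinate in the first cone. So $k\notin\mathcal A$.

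Now let an arc satisfy $r=o(t^j)$ along a sequence, and put $q:=\operatorname{ord}u$. Since $(u^+,0,0)\in K$, we have $d=O(r+|u|^k)$. This settles the case $qk>j$.

Otherwise $qk<j$, and $u(t)>0$ for small $t>0$. The second cone constraint gives, along the sequence,

$$|y|\le r+(u^{k+2}+r)^\alpha(u^k+r)^{1-\alpha}=o(t^{qk}).$$

Thus $y=O(t^{qk+1})$. The function $\psi(b,a):=|a|^{1/(1-\alpha)}b^{-\alpha/(1-\alpha)}$ is Lipschitz on $\{|a|\le b,\ b>0\}$. Let $z'$ be the projection of $z$ onto $[0,u^k]$, and put $y':=\max\{y,\psi(u^{k-1},z')\}$. By (2.5) and the first cone constraint, $|z'-z|+|y'-y|=O(r)$.

Consequently $0\le y'=O(t^{qk+1})$ along the sequence. Since $2\alpha q<1$, eventually $y'\le u^{k+2\alpha}$. Hence $(u,y',z')\in K$ and $d=O(r)=o(t^j)$. □

We next suppose that $C$ is a *spectrahedron*, that is, $C=\{y:M(y)\succeq0\}$ for an affine mapping $M$ into the symmetric matrices. This class contains polyhedra, second-order cones, semidefinite cones and their products. For such sets, (2.4) has a vector analogue.

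**Proposition 2.4.** *Let $C$ be a spectrahedron. If an arc satisfies $\liminf_{t\downarrow0}r(x(t))/t^k=0$, then $r(x(t))=O(t^{k+1})$.*

*Proof.* Let $y(t)$ be the Taylor polynomial of degree $k$ of $G(x(t))$. Its distance from the affine hull of $C$ is $o(t^k)$ along a sequence, so it lies in that hull. This proves the assertion if $C$ is affine.

Otherwise, fix $c$ in the relative interior of $C$. Then $\ker M(c)\subset\ker M(y)$ for all $y\in C$, and hence for all $y$ in its affine hull. Working in that hull and restricting the matrices to the range of $M(c)$, we may assume that $M(c)\succ0$.

By Rellich's theorem, the eigenvalues of a symmetric matrix depending analytically on one real parameter can be chosen analytic [10, Theorem II.6.1]. For small $t\ge0$, the smallest eigenvalue of $M(y(t))$ therefore agrees with an analytic function. Its negative part is $O(t^{k+1})$ by (2.4). It follows that $y(t)+\gamma t^{k+1}(c-y(t))\in C$ for a large constant $\gamma$ and all small $t>0$. □

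A positive integer $k$ is a *floor quotient* of $j$ if $k=\lfloor j/q\rfloor$ for some $q\in\mathbb N$, or equivalently,

$$qk\le j<q(k+1).$$

This relation is transitive because $\lfloor\lfloor j/q\rfloor/q'\rfloor=\lfloor j/(qq')\rfloor$. It is the partial order studied in [13], and it lies strictly between divisibility and the usual order. Taking $q=\lfloor j/k\rfloor$ shows that $k$ is a floor quotient of every $j\ge k^2$.

We shall use the system

$$u\ge0,\qquad0\le z\le u^k,\qquad uz\le0. \tag{2.6}$$

Its solution set is the ray $\{u\ge0,\ z=0\}$, and

$$d=O(r+|u|^k). \tag{2.7}$$

Thus every order $j<k$ holds. For $j\ge k$, the arc $(t,t^j)$ has $r=t^{j+1}$ and $d=t^j$. Hence (2.6) has $\mathcal A=\{1,\dots,k-1\}$.

**Theorem 2.5.** *A set $S\subset\mathbb N$ equals $\mathcal A$ for some system (2.1) with $C$ a spectrahedron if and only if it contains all floor quotients of its elements. One can take $G$ polynomial and $C$ a product of half-lines and three-dimensional second-order cones.*

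*Proof.* Let $j\in\mathcal A$ and $qk\le j<q(k+1)$. If an arc satisfies the premise of (2.3), Proposition 2.4 gives

$$r(x(t^q))=O(t^{q(k+1)})=o(t^j).$$

Hence $d(x(t^q))=o(t^j)=o(t^{qk})$ along a sequence, and $k\in\mathcal A$.

For the converse, fix $k\ge1$ and $\ell\ge2$. Put

$$y_0:=u^k,\qquad y_\ell:=u^{k+1},\qquad y_{2\ell}:=u^{k+2},$$

and let the remaining $y_i$, $0<i<2\ell$, be new variables subject to $0\le y_i\le u^k$. Impose (2.6) together with

$$\begin{pmatrix}y_{i-1}&y_i\\y_i&y_{i+1}\end{pmatrix}\succeq0,\qquad i=1,\dots,2\ell-1. \tag{2.8}$$

Each block is a three-dimensional second-order cone constraint. Such blocks are the standard means of representing rational powers [3]. Call the resulting system $Q_{k,\ell}$. Its solution set contains the curve

$$z=0,\qquad y_i=u^{k+i/\ell},\qquad0\le u\le1,$$

so (2.7) remains valid.

Order $k$ fails for $Q_{k,\ell}$. Indeed, take $u=t$, $z=t^k$, and all new variables equal to zero. Every entry in (2.8), except the nonnegative diagonal entry $y_0$, is $O(t^{k+1})$. Thus $r=O(t^{k+1})$, whereas $d\ge t^k$.

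Now suppose that $j<\ell$ and that $k$ is not a floor quotient of $j$. We show that every arc satisfies

$$r=O(t^{j+1})\quad\Longrightarrow\quad d=O(t^{j+1}). \tag{2.9}$$

Let $r=O(t^{j+1})$ and $q:=\operatorname{ord}u$. By (2.7), it suffices to prove that $qk>j$. If not, the assumption on $j$ gives $q(k+1)\le j$. Define the integers

$$\omega_i:=\min\{\operatorname{ord}y_i,\ j+1\},\qquad0\le i\le2\ell.$$

Each block in (2.8) becomes positive semidefinite on adding $rI$. Therefore $y_i^2\le(|y_{i-1}|+r)(|y_{i+1}|+r)$, which yields

$$2\omega_i\ge\omega_{i-1}+\omega_{i+1}.$$

So the increments of $(\omega_i)$ are nonincreasing. Moreover,

$$\omega_0=qk,\qquad\omega_\ell=q(k+1),\qquad\omega_{2\ell}=\min\{q(k+2),j+1\}>\omega_\ell.$$

One of the last $\ell$ increments is positive, and hence each of the first $\ell$ is at least one. This gives $q=\omega_\ell-\omega_0\ge\ell>j$, a contradiction. Thus (2.9) holds.

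Finally, let $S$ contain all floor quotients of its elements. If $S$ is infinite, then $S=\mathbb N$, and the inequality $u\ge0$ realizes it. Otherwise let $N$ be its largest element, with $N=0$ if $S$ is empty. Take the product, in separate variables, of the following systems:

- system (2.6) with $k=N+1$;
- the systems $Q_{k,N+1}$ for all $k\le N$ with $k\notin S$.

Every order outside $S$ fails in one factor, and hence in the product. For $j\in S$, each factor satisfies (2.9). By Proposition 2.4, order $j$ holds for the product. □

We now turn to convex polyhedra. The matrix inequalities (2.8) force their solutions to involve fractional powers of $u$. Linear inequalities cannot do this. The following observation is familiar from asymptotic linear programming [9].

**Proposition 2.6.** *Let $P(t)$ be defined by finitely many linear inequalities whose coefficients are rational functions of $t$. Suppose that $t_\nu\downarrow0$ and that $v_\nu$ is a vertex of $P(t_\nu)$. Then some rational mapping $v(t)$ belongs to $P(t)$ for all small $t>0$ and satisfies $v(t_\nu)=v_\nu$ for infinitely many $\nu$.*

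*Proof.* Infinitely many of the vertices are determined by the same nonsingular square subsystem. Solve it by Cramer's rule. Each remaining slack is a rational function that is nonnegative at infinitely many $t_\nu$, and hence for all small $t>0$. □

**Theorem 2.7.** *If $C$ is a convex polyhedron, then the Abadie CQ of order $k+1$ implies that of order $k$. The sets $\mathcal A$ that occur for such $C$ are exactly $\mathbb N$ and the sets $\{1,\dots,N\}$ with $N\ge0$. All of them occur with polynomial $G$.*

*Proof.* The inequality $u\ge0$ and the systems (2.6) realize the listed sets, so only the implication remains to be proved.

Write $C=\{y:\langle a_i,y\rangle\le\beta_i,\ i=1,\dots,l\}$ and put $g_i:=\langle a_i,G\rangle-\beta_i$. Hoffman's theorem [7] bounds the distance to the solution set of a consistent linear system by a constant times the largest violation, with a constant depending only on the matrix. In particular, $r$ is comparable with $\max_i g_i^+$. Let $\mathbf 1$ be the vector of ones and put $A:=Dg(x_0)$.

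Assume that $k+1\in\mathcal A$, and let $x(t)$ satisfy the premise of (2.3). By Proposition 2.4, $r(x(t))=O(t^{k+1})$. Let $b(t)$ and $B(t)$ be the Taylor polynomials of degree $k+1$ of $g(x(t))$ and $Dg(x(t))$. We first find a correction of the arc that gains one order in the residual. We then show that a correction of size $O(t^{k+1})$ is enough.

*Step 1.* The arc $x(t^2)$ has residual $o(t^{k+1})$. Since $k+1\in\mathcal A$, there are $t_\nu\downarrow0$ and vectors $v_\nu=o(t_\nu^{(k+1)/2})$ with $x(t_\nu)+v_\nu\in K$. Taylor's formula gives

$$b(t_\nu)+B(t_\nu)v_\nu\le o(t_\nu^{k+1})\mathbf 1.$$

Put $p:=\lfloor(k+1)/2\rfloor$. The minimum of $\epsilon$ over the polytope

$$\{(v,\epsilon):0\le\epsilon\le1,\ \|v\|_\infty\le\epsilon t^p,\ b(t)+B(t)v\le\epsilon t^{k+1}\mathbf 1\}$$

therefore tends to zero along $t_\nu$. Apply Proposition 2.6 to optimal vertices. The resulting rational function $\epsilon(t)$ tends to zero along a sequence, so it is $O(t)$. We obtain a rational mapping $v(t)$ with

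$$v(t)=O(t^{p+1}),\qquad b(t)+B(t)v(t)\le O(t^{k+2})\mathbf 1.$$

Note that $\|v(t)\|^2=O(t^{k+2})$, because $2p\ge k$.

*Step 2.* Put $y(s,t):=b(t)+sB(t)v(t)$. There is $c>0$ such that, for $0\le s\le1$ and small $t>0$,

$$y(s,t)\le ct^{k+1}\mathbf 1,\qquad y(1,t)\le ct^{k+2}\mathbf 1. \tag{2.10}$$

Let $H$ be a Hoffman constant of $A$ for the maximum norms. By Taylor's formula, there is $c'>0$ such that

$$\|g(x(t)+sv(t)+w)-y(s,t)-Aw\|_\infty\le c't^{k+2} \tag{2.11}$$

whenever $0\le s\le1$, $\|w\|_\infty\le Hct^{k+1}$ and $t>0$ is small. Put $L:=\max\{c,c'\}+1$ and consider the linear program in $(s,w)$

$$\begin{array}{ll}
\min&s\\
\text{subject to}&0\le s\le1,\quad\|w\|_\infty\le Hct^{k+1},\quad y(s,t)+Aw\le Lt^{k+2}\mathbf 1.
\end{array} \tag{2.12}$$

The pair $(1,0)$ is feasible. Let $E$ be the finite, possibly empty, set of vertices of

$$\{\lambda\ge0:\langle\lambda,\mathbf 1\rangle=1,\ A^{T}\lambda=0\}.$$

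By Farkas' lemma, the last inequality in (2.12) is solvable in $w$ if and only if

$$\langle\lambda,y(s,t)\rangle\le Lt^{k+2}\quad\text{for all }\lambda\in E. \tag{2.13}$$

When it is solvable, Hoffman's theorem and (2.10) provide a solution with $\|w\|_\infty\le Hct^{k+1}$. Hence the optimal value of (2.12) is the least $s\in[0,1]$ satisfying (2.13).

Proposition 2.6 yields rational $s(t)$ and $w(t)$ that are feasible for all small $t>0$ and optimal along a sequence. Being bounded, they extend analytically across $t=0$, as does $v(t)$. Thus

$$\tilde x(t):=x(t)+s(t)v(t)+w(t)$$

is an arc. By (2.11) and (2.12), its residual is $O(t^{k+2})$. Since $k+1\in\mathcal A$,

$$\liminf_{t\downarrow0}d(\tilde x(t))/t^{k+1}=0. \tag{2.14}$$

*Step 3.* Suppose that $s(t)$ is not identically zero. It is then positive for small $t>0$. Whenever it is optimal, one of the inequalities (2.13) is an equality. So for some $\lambda\in E$, the rational identity

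$$\langle\lambda,y(s(t),t)\rangle=Lt^{k+2}$$

holds at infinitely many points, and hence identically. As $A^T\lambda=0$, (2.11) gives

$$\langle\lambda,g(\tilde x(t))\rangle\ge(L-c')t^{k+2}\ge t^{k+2}.$$

The function $\langle\lambda,g\rangle$ is nonpositive on $K$, and its gradient vanishes at $x_0$. Its gradient is therefore $O(t)$ on the segment joining $\tilde x(t)$ to a nearest point of $K$. It follows that $t^{k+2}\le\gamma t\,d(\tilde x(t))$ for some $\gamma$ and all small $t>0$. This contradicts (2.14).

Hence $s(t)\equiv0$ and $\tilde x(t)-x(t)=O(t^{k+1})$. Now (2.14) gives the conclusion of (2.3). □

**Corollary 2.8.** *For $C^\infty$ mappings $G$, the Abadie CQ of order $j$ implies that of order $k$*

*(a) for all convex polyhedra $C$ if and only if $k\le j$;*

*(b) for all spectrahedra $C$ if and only if $k$ is a floor quotient of $j$;*

*(c) for all closed convex sets $C$ if and only if $k$ divides $j$.*

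*Proof.* The implications are contained in Theorems 2.7, 2.5 and 2.2. To exclude all others, apply these theorems to the set of integers that lie below or equal $j$ in the respective order. □

**Remark.** The orders that imply the second-order Abadie CQ are thus all $j\ge2$ in case (a), all $j\ge2$ except $j=3$ in case (b), and the even orders in case (c). In smooth nonlinear programming, any single order $j\ge2$ therefore makes the optimality condition of [6, Theorem 2.5] available in every critical direction $h$ with $T_K^2(x_0,h)\ne\emptyset$.

The next example shows that one conic constraint can destroy this conclusion.

**Example.** Add one matrix inequality to the constraints of the example in [6]:

$$-u\le0,\qquad-z\le0,\qquad z-u^2\le0,\qquad\begin{pmatrix}u&z\\z&u^4\end{pmatrix}\succeq0.$$

Near the origin, $K=\{u\ge0,\ 0\le z\le u^{5/2}\}$. For $k=2$ and the direction $h=(1,0)$, the two sides of (2.2) are

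$$\{w:w_2=0\}\quad\text{and}\quad\{w:0\le w_2\le2\}.$$

Both are nonempty, and order two fails.

To verify order three, Proposition 2.4 allows us to consider only arcs with $r=O(t^4)$. If $u'(0)=0$, then $d=O(r+u^2)=O(t^4)$. Otherwise $u'(0)>0$, and

$$z^2\le(u+r)(u^4+r)=O(t^5).$$

Since $z$ is smooth, $z=O(t^3)$. Hence $(u,z^+)\in K$ for small $t>0$, and again $d=O(t^4)$. Theorem 2.5 now gives $\mathcal A=\{1,3\}$.

The origin is a local minimizer of $f(u,z):=u^2/2-z$ on $K$. Let $\lambda_1,\lambda_2,\lambda_3\ge0$ and $W\succeq0$ be Lagrange multipliers. Stationarity reads

$$\lambda_1+W_{11}=0,\qquad\lambda_3=1+\lambda_2+2W_{12}.$$

Thus multipliers exist, and all of them satisfy $W_{12}=0$ and $\lambda_3\ge1$. The second derivative of the Lagrangian in the critical direction $h$ is $1-2\lambda_3\le-1$. The second-order tangent set of $C$ contains zero, so subtracting its support function cannot increase this value. The second-order multiplier rule therefore fails, although the Abadie CQs of orders one and three hold.

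We close by showing that this failure of nestedness occurs for every nonpolyhedral cone. Together with Theorem 2.7, this characterizes the closed convex cones $D$ for which order three always implies order two when $C=D\times\mathbb R_-^3$.

**Proposition 2.9.** *Let $D$ be a nonpolyhedral closed convex cone and let $k\ge2$. There is a polynomial system in two variables, with $C=D\times\mathbb R_-^3$, for which order $k$ fails and every other order less than $2k$ holds.*

*Proof.* For $c\in D$, the cone of feasible directions at $c$ is $D+\mathbb Rc$. A closed convex cone is polyhedral if all these cones are closed; see [12]. We recall the argument, which is an induction on the dimension.

Factoring out the lineality space, assume that $D$ is pointed. For $c\ne0$, the cone $D+\mathbb Rc$ inherits the closedness property, because $D+\mathbb Rc+\mathbb Rc'=D+\mathbb R(c+c')$ for $c'\in D$. It contains a line, so it is polyhedral by induction. Its finitely many generators are feasible directions, and hence $D$ coincides with a polyhedron near $c$. A compact base of $D$ thus has finitely many extreme points.

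Since our cone is not polyhedral, there are $c\in D$ and a tangent vector $a$ at $c$ such that $c+sa\notin D$ for every $s>0$. By convexity, $\operatorname{dist}(c+sa,D)=o(s)$. Fix $b$ in the relative interior of $D$, and impose (2.5) together with

$$u^{k+1}c+uz\,a+u^{k+2}b\in D. \tag{2.15}$$

The ray $\{u\ge0,\ z=0\}$ is feasible, so (2.7) holds.

The arc $(t,t^k)$ has residual $O(t^{k+1})$. If its distance from $K$ were $o(t^k)$ along a sequence, there would be feasible points with $u\downarrow0$ and $z/u^k\to1$. Dividing (2.15) by $u^{k+1}$ would give $c+a\in D$. Hence order $k$ fails.

Let $j<2k$, $j\ne k$, and let an arc satisfy $r=o(t^j)$ along a sequence. If $j<k$ or $u'(0)=0$, then (2.7) gives $d=o(t^j)$ along that sequence. Otherwise $j\ge k+1$ and $u'(0)>0$. By (2.5), $z/u^k=\sigma+O(t)$ for some $\sigma\ge0$. Dividing (2.15) by $u^{k+1}$ and passing to the limit gives $c+\sigma a\in D$, so $\sigma=0$.

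Thus $s:=z^+/u^k=O(u)$, and $c+sa$ differs from a point of $D$ by a vector of size $o(u)$ in the span of $D$. As $b$ is a relative interior point, $c+sa+ub\in D$ for small $t>0$. Hence $(u,z^+)\in K$ and $d\le r$, so order $j$ holds. □
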